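# The logarithmic price of an unknown Hölder covariance in stationary spatial prediction at random sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy is lost, relative to kriging, when the covariance is unknown. One realization of a second-order stationary field with Hölder continuous covariance is observed without error at $n$ independent sites with a bounded, positive and continuous density. Squared error is integrated over a compact interior region. We construct a single kernel-type predictor whose error is $O((\log n/n)^a)$ whenever kriging with the true covariance and optimally placed sites has error $O(n^{-a})$. Gaussianity, isotropy, mixing and a spectral density are not required. A matching minimax lower bound holds, already for Gaussian fields, whenever $a$ exceeds the exponent guaranteed by smoothness alone. Without the Hölder condition no rate can be guaranteed. For errors measured in probability, a similar upper bound holds for every design distribution on $[0,1]^d$, at the price of a factor $d\log n$ in the sample size.

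**Keywords:** kernel method; kriging; minimax rate; random design; stationarity.

**AMS Subject Classification:** 62M20; 62M30; 62G05; 62C20.

## 1. Introduction

Kriging is the best linear method for reconstructing a random field from scattered observations, but it needs the covariance function. Kernel predictors do not, and the two approaches have long been compared [20]. Menezes, Ferreira and García-Soidán [11] study a kernel predictor assuming only second-order stationarity, a smooth covariance and a regular random design. They show consistency and compare with kriging by simulation. This leaves a natural question: under such general hypotheses, can a covariance-free predictor be guaranteed to approach the accuracy of kriging?

Adapting to smoothness is not enough. In dimension $d$, the isotropic and the separable exponential covariances are equally smooth. Yet the kriging error is of order $n^{-1/d}$ for the first and, up to logarithms, $n^{-1}$ for the second. A competitor must find whatever structure kriging exploits, and must find it in one realization on a bounded region, from which the covariance is in general not identifiable.

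Earlier results restrict the covariance or the setting. Kriging stays efficient under suitably mild misspecification [9, 18], and under estimation in certain parametric models [14]. Nonparametric plug-in kriging is analysed in [17] for isotropic Gaussian fields on grids. In one dimension, Avron et al. [1] give a sampling scheme suited to every spectrum, but their reconstruction uses the spectrum. Unknown sparse and multiband spectra are treated in [4, 5]. Unknown spectral mixtures are treated in [12], with a sample size quadratic in the number of components.

We show that, for all stationary fields with Hölder covariance and all polynomial rates, ignorance of the covariance costs at most a factor of order $\log n$ in the number of sites. This concerns the mean-squared error on interior regions. We also show that this factor is exactly right in the worst case.

The upper bound builds on known tools. These are iterative hard thresholding [3], error reduction with fresh batches of samples [10, 13, 19], and the decomposition of a spectrum into unit cells [2]. For comparison, the sparse Fourier method of [13] needs $O(k\log k\log N)$ independent samples for $k$ frequencies out of $N$, while the lower bound of [8] is of order $k\log(N/k)/\log\log N$. Neither gives the exact price here. Our lower bound compares the data with pure noise, as is done for sparse regression in [15]. It does so through an entropy recursion that hides each wave behind the weaker ones.

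Section 2 lists the hypotheses and Section 3 contains the theorems. Section 4 derives the minimax rates, and Section 5 gives examples. The entropy argument is in Appendix A.

## 2. Hypotheses

Write $e_\omega(x)=\exp(2\pi i\,\omega\cdot x)$, and let $|\omega|$ be the maximum norm. The conditions on the process are the following.

**(H1)** $\{Z(x):x\in\mathbb R^d\}$ is real, jointly measurable and second-order stationary, with continuous covariance.

Then $\mathrm E[Z(x)Z(y)]=\int e_\omega(x-y)F(d\omega)$ for a finite symmetric measure $F$. The squared mean is included in $F$ as an atom at the origin.

**(H2)** For some $\alpha,M>0$, $F(\mathbb R^d)\le M$ and $F(|\omega|>R)\le MR^{-\alpha}$ for all $R>0$.

Condition H2 holds for some $\alpha$ exactly when the covariance is Hölder continuous. The smoothness assumed in [11] implies it with $\alpha=2$. The conditions on the design are:

**(H3)** $D\subset(0,1)^d$ is open, and $D_0\subset D$ is compact with volume $|D_0|>0$.

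**(H4)** The sites $X_1,\dots,X_n$ are independent of each other and of $Z$. Their common density $f$ on $D$ is bounded, continuous and positive, and may be unknown.

A *predictor* $\tilde Z(x)$ is any measurable function of $x$ and the data $(X_i,Z(X_i))_{i\le n}$. Its error is
$$\mathrm{MISE}(\tilde Z)=\int_{D_0}\mathrm E\big[(Z(x)-\tilde Z(x))^2\big]dx .$$

We use two benchmarks, both based on simple kriging with the true mean and covariance. Let $\mathcal K_n^{\rm ran}$ be its MISE at the random sites. Let $\mathcal K_k$ be the infimum of its MISE over all choices of $k$ fixed sites in $\mathbb R^d$. Clearly $\mathcal K_n\le\mathcal K_n^{\rm ran}$.

A *rate* is a nonincreasing function $\psi:[0,\infty)\to(0,\infty)$ such that $\psi(x)\le2^b\psi(2x)$ for all $x$ and some $b>0$. An example is $C(1+x)^{-a}$. Every rate satisfies
$$\psi(x/u)\le(2u)^b\psi(x)\qquad(u\ge1).\tag{1}$$
In particular $\psi(x)\ge\psi(1)(2x)^{-b}$ for $x\ge1$.

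The *cells* are the cubes $Q_j=j+[-\frac12,\frac12)^d$, $j\in\mathbb Z^d$. We write $\tau(x)$ for the $F$-mass outside the $\lfloor x\rfloor$ heaviest cells. The positive constants $c,C$ may change from line to line.

## 3. Main results

### 3.1. The predictor and its error

Fix a smooth function $0\le\chi\le1$ that equals 1 on $D_0$ and has compact support $D_1\subset D$. We reconstruct $U=\chi Z$, whose values at the sites are observed.

From the first $\lfloor n/2\rfloor$ sites form a histogram on cubes of side $n^{-1/(2d)}$. Let $\hat f$ be its maximum with $1/n$, and put $\hat f_0=\inf_{D_1}\hat f$. From the other sites take disjoint batches $I_t$ of sizes
$$m_t=\lfloor n/(4t^2)\rfloor,\qquad 1\le t\le t_n=\lceil\log^2n\rceil .$$
We assume $n$ large enough that no batch is empty.

Enumerate $\mathbb Z^d$ as $j_1,j_2,\dots$ by nondecreasing norm, and give $j_i$ the cost $L(j_i)=2\log(i+1)$. A set is *$q$-admissible* if it is the union of $B_q=\{j_i:i\le q\}$ and a set of total cost at most $q$. There are finitely many such sets.

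Start from $U_{t_n+1}=0$. For $t=t_n,\dots,1$ compute
$$\tilde c_j=\int U_{t+1}\bar e_j\,dx+\frac1{m_t}\sum_{i\in I_t}\frac{(U-U_{t+1})(X_i)}{\hat f(X_i)}\,\bar e_j(X_i).$$
Let $\hat S$ maximize $\sum_{j\in S}|\tilde c_j|^2$ over the $q_t$-admissible sets, where $q_t=\hat f_0m_t/2000$. Then set
$$U_t=1_{D_1}\,\mathrm{Re}\sum_{j\in\hat S}\tilde c_je_j .$$
The predictor is $\hat Z_n=U_1$.

Each step smooths the current fit and its residuals with the kernel $\sum_{j\in\hat S}e_j$. The data thus select a set of frequencies in place of a bandwidth. No information about $F$ is used.

**Theorem 3.1:** *Assume H1–H4, and let $\psi$ be a rate with $\mathcal K_k\le\psi(k)$ for all $k\ge0$. Then, for $n\ge n_0$,*
$$\mathrm{MISE}(\hat Z_n)\le C\min\Big\{\psi\Big(\frac n{\log n}\Big),\ n^{-\alpha/d}\Big\},$$
*where $C$ and $n_0$ depend only on $\psi,\alpha,M,f,D_0$ and $\chi$.*

**Proof:** Let $c_j=\int U\bar e_j\,dx$ and $g_j=\mathrm E|c_j|^2$. Let $\sigma(q)$ be the minimum of $\sum_{j\notin S}g_j$ over the $q$-admissible sets $S$. It is nonincreasing and at most $M$. We prove below that
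$$\mathrm{MISE}(\hat Z_n)\le4\sum_{t\ge1}2^{-t}\sigma(cn/t^2)+O(n^{-A})\quad\text{for every }A>0,\tag{2}$$
$$\sigma(q)\le Cq^{-\alpha/d},\qquad\sigma(q)\le C\psi(q/\log n)+Cn^{-b}.\tag{3}$$
Since $\sum_t2^{-t}t^p<\infty$ for every $p$, the theorem follows from (1)–(3).

*Step 1: accurate kriging forces a concentrated spectrum.* Let $V\subset L^2(D_0)$ be a finite-dimensional space, complexified where necessary, with orthogonal projection $\Pi$. Expanding in an orthonormal basis of $V$ gives
$$\mathrm E\,\mathrm{dist}^2(Z,V)=\int\mathrm{dist}^2(e_\omega,V)\,F(d\omega).\tag{4}$$

Every $v\in L^2(D_0)$ satisfies $v=\chi v$, so its Fourier transform satisfies $\hat v=\hat\chi*\hat v$. By the Cauchy–Schwarz inequality, $|\hat v|^2\le\|\hat\chi\|_1\,(|\hat\chi|*|\hat v|^2)$. As $\hat\chi$ decreases rapidly, $\sum_j\sup_{Q_j}|\hat v|^2\le C\|v\|^2$. Summing over an orthonormal basis of $V$ gives
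$$\sum_j\sup_{\omega\in Q_j}\|\Pi e_\omega\|^2\le C\dim V .$$
Hence $\mathrm{dist}^2(e_\omega,V)\ge|D_0|/2$ outside at most $C_1\dim V$ cells.

As a function of $x$, the kriging predictor from $k$ fixed sites lies in the nonrandom space spanned by the constants and the $k$ weight functions. So (4) yields
$$\mathcal K_k\ge\tfrac12|D_0|\,\tau\big(C_1(k+1)\big).\tag{5}$$
Together with (1) and $\tau\le F(\mathbb R^d)$, this gives $\tau\le C\psi$.

*Step 2: proof of (3).* The numbers $h_v=\sup_{|\xi|\le1/2}|\hat\chi(v-\xi)|^2$, $v\in\mathbb Z^d$, decrease faster than any power of $|v|$, and
$$g_j=\int|\hat\chi(j-\omega)|^2F(d\omega)\le\sum_vh_vF(Q_{j-v}).\tag{6}$$
Given $x\ge0$, take numbers $x_v$ proportional to $(1+|v|)^{-d-1}$ with sum $x$. Let $\Lambda_v$ index the $\lfloor x_v\rfloor$ heaviest cells, and put $S_x=\bigcup_v(v+\Lambda_v)$. By (6) and (1),
$$\#S_x\le x,\qquad\sum_{j\notin S_x}g_j\le\sum_vh_v\,\tau(x_v)\le C\psi(x).\tag{7}$$

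Splitting (6) at $|v|=R/2$ and using H2 gives $\sum_{|j|>R}g_j\le CR^{-\alpha}$. The choice $S=B_q$ now proves the first bound in (3).

For the second, note that each $j$ with $|j|\le n^{b/\alpha}$ costs at most $C_2\log n$. With $x=q/(C_2\log n)$, the set $B_q\cup\{j\in S_x:|j|\le n^{b/\alpha}\}$ is therefore $q$-admissible. The sum of $g_j$ outside it is at most $C\psi(x)+Cn^{-b}$, and (1) finishes the argument.

*Step 3: one iteration.* Condition on $Z$, $\hat f$ and the batches used before $I_t$. Write $m=m_t$ and $q=q_t$, and put
$$r=U-U_{t+1},\qquad y_i=r(X_i)/\hat f(X_i),\qquad\eta=\sup_{D_1}|f/\hat f-1| .$$
The function $r$ vanishes outside $D_1$, so $s^2:=\mathrm Ey_i^2\le(1+\eta)\|r\|^2/\hat f_0$.

We have $\tilde c=c+\beta+\xi$. Here $\beta$ is the sequence of Fourier coefficients of $r(f/\hat f-1)$, and $\xi_j$ is the centred average of the variables $y_i\bar e_j(X_i)$. Thus $\|\beta\|\le\eta\|r\|$ and $\mathrm E|\xi_j|^2\le s^2/m$. Moreover,
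$$\mathrm E\sup_j\frac{|\xi_j|^2}{L(j)}\le\frac{32s^2}m.\tag{8}$$

To prove (8), take independent random signs $\epsilon_i$ and put $Y=\sum y_i^2$. Given the sites, Hoeffding's inequality for the real and imaginary parts shows that, for $u\ge1$,
$$\mathrm P\Big(\sup_j\frac{|\sum_i\epsilon_iy_i\bar e_j(X_i)|^2}{L(j)}>2uY\Big)\le4\sum_{i\ge1}(i+1)^{-2u}\le4^{2-u}.$$
This supremum therefore has conditional mean at most $2Y(1+4/\log4)\le8Y$. Symmetrization costs a factor 4, and $\mathrm EY=ms^2$. This proves (8).

Let $S$ be $q$-admissible, put $S^+=S\cup\hat S$, and write $\|\cdot\|_A$ for the $\ell^2$ norm over a set $A$. The maximality of $\hat S$ gives $\|\tilde c\|_{S\setminus\hat S}\le\|\tilde c\|_{\hat S\setminus S}$, so
$$\|c\|_{S\setminus\hat S}\le\|c\|_{\hat S\setminus S}+\sqrt2\,\|\beta+\xi\|_{S^+}.$$
Taking real parts and restricting to $D_1$ cannot increase the distance to $U$. By Parseval's identity,
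$$\|U-U_t\|^2\le\|c\|^2_{(S^+)^c}+\|c\|^2_{S\setminus\hat S}+\|\beta+\xi\|^2_{\hat S}\le2\|c\|^2_{S^c}+5\|\beta+\xi\|^2_{S^+}.$$

The set $S^+$ consists of $B_q$ and a set of cost at most $2q$. So (8) gives $\mathrm E\|\xi\|^2_{S^+}\le65qs^2/m$. Choose $S$ to attain $\sigma(q)$, and put $a_t=\mathrm E[\|U-U_t\|^2\mid\hat f]$. We obtain
$$a_t\le2\sigma(q_t)+\Big(10\eta^2+\frac{1+\eta}3\Big)a_{t+1},\qquad a_{t_n+1}\le M.\tag{9}$$

*Step 4: proof of (2).* If $\eta\le1/10$, the factor in (9) is below $1/2$ and $q_t\ge cn/t^2$. Then $a_1\le4\sum_t2^{-t}\sigma(cn/t^2)+2^{-t_n}M$.

Near $D_1$, the density $f$ is uniformly continuous and bounded away from zero. For large $n$, each histogram cube meeting $D_1$ thus has expected count at least $c\sqrt n$, and Chernoff's bound gives $\mathrm P(\eta>1/10)\le Ce^{-c\sqrt n}$. In all cases $\eta\le Cn$, so (9) gives $a_1\le M\exp(C\log^3n)$. The exceptional event therefore contributes less than any power of $1/n$, as does $2^{-t_n}M$. Since $U=Z$ on $D_0$, (2) follows. □

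The same argument shows that random sites cause no loss of rate when the covariance is known. The multilevel scheme used for this is that of [10, 19].

**Proposition 3.2:** *Assume H1, H3 and H4, and let $\psi$ be a rate. The statements*
$$\mathcal K_n=O(\psi(n)),\qquad\tau(n)=O(\psi(n)),\qquad\mathcal K_n^{\rm ran}=O(\psi(n))$$
*are equivalent. The implications are uniform over fields with $F(\mathbb R^d)$ bounded.*

**Proof:** The third statement implies the first, and the first implies the second by (5).

Assume the second. Then (7) holds, because its proof did not use H2. Run the iteration with $f$ in place of $\hat f$ and the nonrandom set $S_{x_t}$ in place of $\hat S$, where $x_t=m_t\inf_{D_1}f/2$. Now $\beta=0$ and $\mathrm E|\xi_j|^2\le a_{t+1}/(2x_t)$. Hence $a_t\le C\psi(x_t)+a_{t+1}/2$, and $a_1\le C\psi(n)$ by (1). The resulting predictor is linear, with weights that do not depend on the observed values. Kriging at the same sites is therefore at least as accurate. □

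**Remark 1:** Theorem 3.1 and its proof are unchanged if the costs are rounded up to integers and the search is limited to $|j|\le n^A$, with $A\ge\max\{b/\alpha,2\}$. Selecting $\hat S$ is then a knapsack problem with small integer weights. For fixed $d$ and $A$, dynamic programming solves it in polynomial time.

### 3.2. Necessity of the logarithm

**Theorem 3.3:** *Assume H3 and H4, and let $a>0$.*

*(i) Let $0<\alpha<ad$. There are constants $c,C,M$ and a family $\mathcal G$ of centred Gaussian fields, all satisfying H1, H2 and $\mathcal K_n^{\rm ran}\le Cn^{-a}$, such that for all large $n$*
$$\inf_{\tilde Z}\ \sup_{Z\in\mathcal G}\mathrm{MISE}(\tilde Z)\ge c\Big(\frac{\log n}n\Big)^a .$$
*Moreover, for each sequence of predictors $\tilde Z_n$, some fixed member of $\mathcal G$ satisfies $\limsup_n(n/\log n)^a\,\mathrm{MISE}(\tilde Z_n)\ge c$.*

*(ii) Let $\epsilon_n>0$ tend to zero. For each sequence of predictors there is a Gaussian field satisfying H1, but not necessarily H2, with $\mathcal K_n^{\rm ran}=O(n^{-a})$ and $\limsup_n\mathrm{MISE}(\tilde Z_n)/\epsilon_n=\infty$.*

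**Proof:** Choose one vector from each pair $\pm j$ of nonzero integer vectors, and order the chosen vectors by nondecreasing norm. Cut this list into consecutive groups $\Omega_l$ of sizes $N_1\le N_2\le\cdots$. Define
$$Z(x)=\sum_{l\ge1}l^{-(a+1)/2}A_l\sqrt2\cos(2\pi\omega_l\cdot x+\phi_l).\tag{10}$$
All variables are independent. The frequency $\omega_l$ is uniform on $\Omega_l$, the phase $\phi_l$ is uniform on $[0,2\pi]$, and $A_l^2$ is standard exponential, with $A_l\ge0$. Note that $|\omega_l|\le\lceil(lN_l)^{1/d}\rceil$.

Given $\boldsymbol\omega=(\omega_l)$, the field is stationary and Gaussian, with spectral mass $l^{-a-1}/2$ at each of $\pm\omega_l$. These conditional laws form $\mathcal G$. They all have $\tau(k)\asymp k^{-a}$, so $\mathcal K^{\rm ran}_n\le Cn^{-a}$ by Proposition 3.2.

Suppose that $N_l\ge l^\varepsilon$ for some $\varepsilon>0$, and let $c_0,C_0$ be the constants of Lemma A.1. Put $m_n=\lceil2n\sup f\rceil$, and suppose that
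$$k_n\to\infty,\qquad k_n\log N_{k_n}\ge C_0m_n\quad\text{for large }n.\tag{11}$$
Rejection sampling produces $n$ sites with density $f$ from $m_n$ uniform sites in $[0,1]^d$, with probability tending to one. Lemma A.1 therefore shows that, for large $n$ and every predictor,
$$p_n(\boldsymbol\omega)=\frac1{|D_0|}\int_{D_0}\mathrm P\big(|\tilde Z_n(x)-Z(x)|>c_0k_n^{-a/2}\mid\boldsymbol\omega\big)dx$$
has mean at least $1/4$. Given $\boldsymbol\omega$, the MISE is at least $c_0^2|D_0|k_n^{-a}p_n(\boldsymbol\omega)$. So the worst-case MISE is at least $ck_n^{-a}$. Since $p_n\le1$, the reverse Fatou lemma also provides one $\boldsymbol\omega$ with $\limsup p_n(\boldsymbol\omega)\ge1/4$.

For (i), take $\varepsilon=ad/\alpha-1$ and $N_l=\lceil l^\varepsilon\rceil$. Then $|\omega_l|\le Cl^{a/\alpha}$, which gives H2. Condition (11) holds for $k_n=\lceil Cn/\log n\rceil$ with $C$ large.

For (ii), let $k_n\to\infty$ so slowly that $k_n^{-a}/\epsilon_n\to\infty$. Then let $N_l\ge l$ grow fast enough for (11). This is possible because $k_n$ takes each value only finitely often. □

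**Remark 2:** Theorem 3.1 fails in general if $D_0$ is replaced by the whole region. Take uniform sites in $(0,1)^2$ and $Z(x)=Y(x_1+x_2)$, where $Y$ is a Gaussian Matérn process of smoothness $\nu>1$. We use the standard order $h^{2\nu}$ of its prediction variance in a gap of length $h$. Equally spaced sites on the diagonal give error $O(n^{-2\nu})$. With probability bounded away from zero, however, no random site has $x_1+x_2<n^{-1/2}$. The conditional variance is then at least $cn^{-\nu}$ on a corner of area $1/(8n)$. So even kriging at the random sites has error at least $cn^{-1-\nu}$.

### 3.3. Arbitrary designs and dimensions

When the error is measured in probability, the restrictions on the design disappear and the constants no longer depend on $d$. Let the sites and a target $X$ be independent, and independent of $Z$, with any common law $P$ on $[0,1]^d$. Define $\mathcal K_k(P)$ like $\mathcal K_k$, integrating over the cube with respect to $P$.

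Fix $\delta\in(0,1/4)$ and integers $k\ge0$ and $N\ge\max\{n,d,2\}$. Put $\Gamma=\{\omega\in(dN)^{-1}\mathbb Z^d:|\omega|\le N\}$. Let $\mathcal V$ consist of the linear combinations of at most $2k+2$ of the functions $\mathrm{Re}\,e_\omega$ and $\mathrm{Im}\,e_\omega$, $\omega\in\Gamma$.

Choose $\check Z\in\mathcal V$ and $\check t\ge0$, with $\check t$ minimal, so that $|Z(X_i)-\check Z(X_i)|>\check t$ for at most $2\delta n$ indices. This is a least quantile fit in the manner of [16]. It is obtained by solving finitely many linear programmes, although their number is exponential.

**Theorem 3.4:** *Assume H1 and H2. There is an absolute constant $C$ such that, if $n\ge C\delta^{-2}(k+1)\,d\log N$, then*
$$\mathrm P\Big(\big(Z(X)-\check Z(X)\big)^2>C\delta^{-2}\big(\mathcal K_k(P)+MN^{-\min\{\alpha,2\}}\big)\Big)\le4\delta .$$

**Proof:** For a finite-dimensional $V\subset L^2(P)$, let $\Phi_F(V)$ be the right-hand side of (4), computed in $L^2(P)$. As before, it equals $\mathrm E\,\mathrm{dist}^2(Z,V)$. Its infimum over $\dim V\le k+1$ is at most $\mathcal K_k(P)$.

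Obtain $F'$ from $F$ by discarding $\{|\omega|>N\}$ and rounding the other frequencies to $\Gamma$. Rounding changes $e_\omega$ by at most $2\pi/N$ on the cube. With $\zeta=CMN^{-\min\{\alpha,2\}}$, it follows that
$$\Phi_F\le2\Phi_{F'}+\zeta,\qquad\Phi_{F'}\le2\Phi_F+\zeta .$$

We now select frequencies by column subset selection, an idea used for spectra in [1]. Guruswami and Sinop [7] prove the following for any finite family of vectors in a real Euclidean space and any $r\ge s\ge1$. Some subfamily of at most $r$ vectors spans a space whose sum of squared distances to the family is at most $(r+1)/(r-s+1)$ times the minimum over all spaces of dimension $s$.

Apply this to the real and imaginary parts of $F'(\{\omega\})^{1/2}e_\omega$, with $s=k+1$ and $r=2k+2$. We obtain a space $V\subset\mathcal V$ with
$$\mathrm E\,\mathrm{dist}^2(Z,V)\le\Phi:=8\mathcal K_k(P)+5\zeta .$$
The projection of $Z$ on $V$ does not depend on the sites. The expected fraction of its squared residuals exceeding $\Phi/(2\delta^2)$ is thus at most $2\delta^2$. By Markov's inequality, $\mathrm P(\check t^{\,2}>\Phi/(2\delta^2))\le\delta$.

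Now consider the sets $\{(x,y):|y-v(x)|>t\}$, with $v\in\mathcal V$ and $t\ge0$. Once the $r$ basis functions are fixed, each is a union of two positivity sets of a function space of dimension at most $r+2$. The shatter coefficient $s_n$ of the whole class is therefore at most $(2\#\Gamma)^r(n+1)^{2r+4}$, and $\#\Gamma\le N^{5d}$.

Given $Z$, the data are independent and identically distributed. The Vapnik–Chervonenkis inequality [6, Chapters 3–4] bounds the expected largest difference between true and empirical probabilities of these sets by $C(\log(2s_n)/n)^{1/2}$. This is at most $\delta$ by the condition on $n$. Hence $\mathrm P(|Z(X)-\check Z(X)|>\check t)\le3\delta$, and the theorem follows. □

**Remark 3:** With $N$ a fixed power of $n$, the price in Theorem 3.4 is $d\log n$. This order is sharp for $d\le\sqrt n$ and small fixed $\delta$. Take $P$ uniform and $N_l=l^d$ in (10). Then $|\omega_l|\le l^2$, so H2 holds with $\alpha=a/2$. The fields are periodic, so the iteration in Proposition 3.2 applies on the whole cube with $\chi=1$ and $g_j=F(\{j\})$. It gives $\mathcal K_k(P)\le Ck^{-a}$. On the other hand, Lemma A.1 with $k=\lceil Cn/(d\log n)\rceil$ shows that, for large $n$, every predictor has squared error at least $c(d\log n/n)^a$ with probability at least $0.3$. None of these constants depends on $d$.

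## 4. Comparison of results

Let $\mathcal C(a,\alpha)$ be the class of fields that satisfy H1, H2 with $M=1$, and $\mathcal K_k\le(1+k)^{-a}$ for all $k$.

**Corollary 4.1:** *Under H3 and H4, the worst-case errors over $\mathcal C(a,\alpha)$ have the exact orders shown in Table 1. The predictor $\hat Z_n$ attains the last column for all $a,\alpha>0$ simultaneously.*

Table 1. Order of the worst-case MISE at $n$ random sites.

| Regime | Kriging with the true covariance | Best predictor with unknown covariance |
|---|---|---|
| $a\le\alpha/d$ | $n^{-\alpha/d}$ | $n^{-\alpha/d}$ |
| $a>\alpha/d$ | $n^{-a}$ | $(\log n/n)^a$ |

**Proof:** The upper bounds follow from Theorem 3.1 and Proposition 3.2, since H2 implies $\tau(k)\le Ck^{-\alpha/d}$.

For the second row, a small constant multiple of the family $\mathcal G$ lies in the class. The lower bounds are then (5) and Theorem 3.3(i).

For the first row, take the centred Gaussian field with spectral masses $c(1+|j|)^{-\alpha-d}$ at $j\in\mathbb Z^d$. It has $\tau(k)\asymp k^{-\alpha/d}$, and it belongs to the class for small $c$ by Proposition 3.2. Kriging is its conditional mean, so (5) bounds the error of every predictor from below. □

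Thus, when the covariance lets kriging gain a power of $n$ over the smoothness rate, the whole gain can be recovered from the data, apart from one logarithm in the sample size.

These results concern orders of magnitude, and the constants have not been tuned for numerical use. Measurement error is not covered, and the fields used in the lower bounds have discrete spectra.

## 5. Application to some covariance models

By Proposition 3.2, it suffices to bound $\tau$ in order to apply Theorem 3.1. The same predictor $\hat Z_n$ has all the following errors under H3 and H4.

- **Isotropic Matérn fields** of smoothness $\nu$ satisfy H2 with $\alpha=2\nu$. The error is $O(n^{-2\nu/d})$, with no logarithm.

- **Zonal anisotropy.** Let $Z$ be a finite sum of uncorrelated one-dimensional Matérn processes of smoothness $\nu$, along unknown directions. Then $F$ lies on finitely many lines, which meet $O(R)$ cells within distance $R$ of the origin. So $\tau(k)=O(k^{-2\nu})$, and the error is $O((\log n/n)^{2\nu})$ in every fixed dimension.

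- **Separable Matérn fields with unknown axes.** In the true axes, $F(Q_j)\asymp\prod_i(1+|j^{(i)}|)^{-2\nu-1}$. Counting points in hyperbolic crosses gives $\tau(k)=O(k^{-2\nu}(\log k)^{(d-1)(2\nu+1)})$. An invertible linear map sends each cell into boundedly many cells, so it preserves this order. The error is $O(n^{-2\nu}(\log n)^{2\nu+(d-1)(2\nu+1)})$.

- **Chi-squared fields.** If $S$ is centred Gaussian with covariance $C_S$, then $S^2$ has covariance $2C_S^2$ (see [11]). When $C_S$ is separable exponential, so is $2C_S^2$. The preceding bound then applies to $S^2$ with $\nu=1/2$.

## Appendix A. Unpredictability of waves with unknown frequencies

**Lemma A.1:** *Let $a,\varepsilon>0$. There are constants $c_0,C_0>0$, depending only on $a$ and $\varepsilon$, with the following property. Let $Z$ be given by (10), with $N_l$ nondecreasing and $N_l\ge l^\varepsilon$. Suppose that $m,k\ge C_0$ and $k\log N_k\ge C_0m$. Then, for every $x$, every possibly randomized predictor based on $m$ independent uniform sites in $[0,1]^d$ satisfies*
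$$\mathrm P\big(|\tilde Z(x)-Z(x)|>c_0k^{-a/2}\big)\ge0.3 .$$
*The probability includes the choice of the frequencies.*

**Proof:** The law of $Z$ is invariant under translations of the torus. We may therefore replace $x$ by an independent uniform site $X_{m+1}$. Below, $o(1)$ denotes a quantity tending to zero as $C_0\to\infty$, uniformly in $d,m,k$ and $(N_l)$.

*Step 1: the far tail is white noise.* Put $l^*=k+m^3$ and $s^2=\sum_{l>l^*}l^{-a-1}$. Given the frequencies and the $m+1$ sites, the terms with $l>l^*$ form a Gaussian vector with covariance $s^2(I+E)$. The matrix $E$ has zero diagonal, and its other entries are
$$E_{ii'}=s^{-2}\sum_{l>l^*}l^{-a-1}\cos\big(2\pi\omega_l\cdot(X_i-X_{i'})\big).$$
Orthogonality gives $\mathrm E[E_{ii'}^2]\le C/l^*$, so $\mathrm E\|E\|_{\rm F}^2\le C/m$ for the Frobenius norm.

The total variation distance between $N(0,I+E)$ and $N(0,I)$ is at most $2\|E\|_{\rm F}$. This follows from Pinsker's inequality when $\|E\|_{\rm F}\le1/2$, and is trivial otherwise. At a cost $o(1)$ in probability, we may thus replace the tail by independent $N(0,s^2)$ variables $\epsilon_i$.

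*Step 2: additional information.* Reveal to the predictor all terms with $l<k$, all amplitudes $A_l$ with $k\le l\le l^*$, and all terms in this range with $A_l>1$. The remaining waves are
$$w_l(x)=b_l\sqrt2\cos(2\pi\omega_l\cdot x+\phi_l),\qquad b_l=l^{-(a+1)/2}A_l1_{\{A_l\le1\}} .$$
Put $V_l=s^2+\sum_{j=l}^{l^*}b_j^2$ and $\rho_l=b_l/\sqrt{V_l}$. Then
$$V_l\ge(2l)^{-a-1}\sum_{l\le j<2l}A_j^21_{\{A_j\le1\}} .$$
By the strong law of large numbers there is $c_0>0$ such that, with probability $1-o(1)$,
$$V_l\ge c_0^2l^{-a},\qquad\rho_l^2\le\frac1{c_0^2l}\le\frac14\qquad(k\le l\le l^*).\tag{A1}$$
From now on we condition on the revealed information and assume (A1).

*Step 3: an entropy recursion.* Extend the sample to $2m$ independent sites and errors. Let $P_l$ be the law of the pairs $(X_i,Y_i)_{i\le2m}$, where
$$Y_i=W_l(X_i)+\epsilon_i,\qquad W_l=\sum_{j=l}^{l^*}w_j .$$
Let $G_l$ be the law under which the $Y_i$ are instead independent $N(0,V_l)$ variables, independent of the sites. Write $\kappa_l=\mathrm{KL}(P_l\|G_l)$, so that $\kappa_{l^*+1}=0$.

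Adding an independent copy of $w_l$ to the observations maps $P_{l+1}$ to $P_l$. Let $G_l'$ be the image of $G_{l+1}$ under the same operation. By the data-processing inequality,
$$\kappa_l=\mathrm{KL}(P_l\|G'_l)+\mathrm E_{P_l}\log\frac{dG_l'}{dG_l}\le\kappa_{l+1}+\mathrm E_{P_l}\log\frac{dG'_l}{dG_l}.\tag{A2}$$
At the end of the proof we establish that
$$\mathrm E_{P_l}\log\frac{dG'_l}{dG_l}\le Cm\Big(\rho_l^3+\rho_l^2e^{3m\rho_l^2}N_l^{-1/2}\Big).\tag{A3}$$

For $l\ge k$ we have $m\le l\log N_l/C_0$. If $C_0\ge12/c_0^2$, then (A1) gives $e^{3m\rho_l^2}\le N_l^{1/4}$. Summing (A2) over $l$ yields
$$\frac{\kappa_k}m\le C\sum_{l\ge k}\big(l^{-3/2}+l^{-1-\varepsilon/4}\big)=o(1).$$

*Step 4: the next value.* By the chain rule, $\kappa_k=\sum_{i\le2m}\Delta_i$. Here $\Delta_i\ge0$ is the mean divergence of the conditional law of the $i$th pair, given the earlier pairs, from the product of the uniform law and $N(0,V_k)$. Exchangeability and convexity of the divergence show that $\Delta_i$ is nondecreasing. Hence $\Delta_{m+1}\le\kappa_k/m=o(1)$.

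By Pinsker's inequality, at a further cost $o(1)$ we may treat $Y_{m+1}$ as an $N(0,V_k)$ variable independent of $X_{m+1}$ and the first $m$ pairs. Any prediction then misses it by more than $\sqrt{V_k}\ge c_0k^{-a/2}$ with probability at least $\mathrm P(|N(0,1)|>1)>0.31$. This proves the lemma for large $C_0$.

*Step 5: proof of (A3).* Write $\rho=\rho_l$. Let $u(x)=\sqrt2\cos(2\pi\omega'\cdot x+\phi')$, where $\omega'$ is uniform on $\Omega_l$ and $\phi'$ is a uniform phase, independent of each other and of everything else. Let $\mathrm E'$ denote the average over $(\omega',\phi')$, and put $y_i=Y_i/\sqrt{V_l}$. Then
$$\frac{dG_l'}{dG_l}=\mathrm E'\prod_{i\le2m}T_\rho\big(y_i,u(X_i)\big),$$
where $T_\rho$ is the Mehler kernel
$$T_\rho(y,u)=(1-\rho^2)^{-1/2}\exp\Big(\frac{u^2}2-\frac{(u-\rho y)^2}{2(1-\rho^2)}\Big).$$
For $|u|\le\sqrt2$ and $0\le\rho\le1/2$, this kernel is bounded, and its third derivative in $\rho$ is at most $C(1+y^6)$ in absolute value. Taylor's formula gives
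$$T_\rho(y,u)\le1+\rho yu+\tfrac12\rho^2(y^2-1)(u^2-1)+C\rho^3(1+y^6).\tag{A4}$$

Given $W_l$, the pairs $(X_i,y_i)$ are independent and identically distributed. By Jensen's inequality,
$$\mathrm E\Big[\log\frac{dG'_l}{dG_l}\,\Big|\,W_l\Big]\le\log\mathrm E'J^{2m},\qquad J=\mathrm E\big[T_\rho(y_1,u(X_1))\mid W_l,u\big].$$

We bound $J$ term by term using (A4). Put $H=1+\mathrm E[y_1^6\mid W_l]$. Given $X_1$, the variable $y_1$ is a sum of independent centred terms and is sub-Gaussian with variance proxy 2. Hence $\mathrm EH\le C$.

The sets $\pm\Omega_j$ are disjoint. By orthogonality, the conditional mean of $y_1u(X_1)$ is therefore at most $\rho1_{\{\omega'=\omega_l\}}$.

Next, $u(x)^2-1=\cos(4\pi\omega'\cdot x+2\phi')$. So the conditional mean of $(y_1^2-1)(u(X_1)^2-1)$ is at most
$$\gamma(\omega')=\Big|\int_{[0,1]^d}V_l^{-1}W_l^2\,e_{2\omega'}\,dx\Big|\le1 .$$
Bessel's inequality gives $\sum_{\omega'\in\Omega_l}\gamma(\omega')^2\le V_l^{-2}\int W_l^4\,dx\le H$.

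Set $\theta=1_{\{\omega'=\omega_l\}}+\gamma(\omega')/2$. We have shown that
$$0\le J\le1+\rho^2\theta+C\rho^3H,\qquad0\le\theta\le\tfrac32,\qquad\mathrm E'\theta\le2HN_l^{-1/2}.$$
Since $e^z\le1+ze^z$ for $z\ge0$,
$$\log\mathrm E'J^{2m}\le Cm\rho^3H+\log\mathrm E'e^{2m\rho^2\theta}\le Cm\rho^3H+4m\rho^2e^{3m\rho^2}HN_l^{-1/2}.$$
Taking expectations proves (A3). □
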